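\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{An Area Law for the Privacy-Utility Trade-Off\\ of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the $\delta$ in $(\epsilon,\delta)$-differential privacy is worth when a database is released under Hamming distortion. The $n$ records take $m$ values and are drawn from a known Markov random field. The answer is isoperimetric, at the scale $K=\epsilon^{-1}\log(1+(e^\epsilon-1)/\delta)$. After rescaling privacy and distortion by absolute constants, we measure the area by which the pure trade-off curve exceeds the $(\epsilon,\delta)$ optimum. For $K\ge9$, this area is at most $2\log m$ times the number of edges that must be cut to break the dependency graph into pieces of at most $K/9$ vertices. On every graph of bounded degree and for large alphabets, some source attains this bound, up to constant factors in the area and in the piece size. A bounded-degree family of graphs therefore has to be hyperfinite for small $\delta$ to be removable at negligible extra distortion, and we show that hyperfiniteness suffices at about twice the privacy level. On the $\nu$-dimensional grid, distortion $\theta n$ under $(\epsilon,\delta)$-privacy implies distortion $5\theta n$ under pure privacy of level $O_\nu(\epsilon+K^{-1/\nu}\log m+K^{-1}\log(e/\theta))$. All three terms are necessary on large grids when $\epsilon\le1$, $\theta$ is small and $m$ exceeds an absolute constant. We also find the corresponding exponent for R\'enyi differential privacy.
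\end{abstract}

\begin{IEEEkeywords}
Privacy-utility trade-off, approximate differential privacy, R\'enyi differential privacy, Markov random fields, hyperfiniteness
\end{IEEEkeywords}

\section{Introduction}

The records in a sensitive database are seldom independent. Location traces are correlated in time, health data in space, and opinions along a social network. A curator who knows these dependencies can use them to publish a more accurate database at the same level of privacy.

That level is usually measured by pure differential privacy \cite{DMNS} or by one of its relaxations, approximate differential privacy \cite{DKMMN} and R\'enyi differential privacy \cite{Mironov}. For some tasks the approximate notion is far more powerful than the pure one \cite{De,BNS}. Its price is a probability $\delta$ of unprotected disclosure, so one would like to know when it brings a real gain. Post-processing can remove $\delta$ from any mechanism once $\log(1/\delta)$ is roughly the length of the output \cite{LWMW}. For a synthetic database, this requires $\delta$ to be exponentially small in the number of records.

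The privacy-utility trade-off (PUT) problem asks for the least Hamming distortion at a given level of privacy. For pure privacy, Mir \cite{Mir} observed that the optimal channel of rate-distortion theory is an exponential mechanism \cite{MT}. Wang et al.\ \cite{WYZ} gave bounds that are tight near the uniform prior, Kalantari et al.\ \cite{KSS} treated sets of priors on a single record, and Boedihardjo et al.\ \cite{BSV} studied worst-case accuracy in metric spaces. Dependent priors have also been studied for a different purpose, namely to bound what an adversary can infer \cite{GK}.

Zhong and Bu \cite{ZB} compared seven privacy notions in the PUT problem. For one record with a known prior they gave the approximate trade-off in closed form. Their formula can be rewritten as
\begin{equation}\label{eq:one}
D^*(P,\epsilon,\delta)=(1-\delta)\,D^*(P,\epsilon,0),
\end{equation}
where $D^*$ is the least distortion. Thus $\delta$ is worth no more than publishing the record with probability $\delta$. For $n$ records, their lower bound is trivial once $\delta\ge m^{1-n}$, and it sees the prior only through its smallest probability.

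In this paper we determine how far \eqref{eq:one} can fail for Markov random fields. Our contributions are the following.
\begin{enumerate}
\item We bound the advantage of approximate over pure privacy by the cost of cutting the dependency graph into pieces of about $\epsilon^{-1}\log(1/\delta)$ vertices. For large alphabets we prove a converse, matching up to constants, on every graph of bounded degree (Theorem~\ref{thm:area}).
\item We obtain a dichotomy for families of bounded degree (Theorem~\ref{thm:dich}). On a hyperfinite family, a small $\delta$ that does not depend on $n$ can be removed at about twice the privacy level. On any other family, with a large enough fixed alphabet, every $\delta>0$ makes the difference between zero and linear distortion for some source.
\item On grids we find the worst-case cost of removing $\delta$ up to constant factors, jointly in $\epsilon\le1$, $\delta$, the alphabet size $m\ge m_0$ and the distortion, provided the last is small (Theorem~\ref{thm:grid}). We deduce the exponent for R\'enyi privacy (Corollary~\ref{cor:renyi}).
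\end{enumerate}

The upper bounds are inspired by the theorem of Bravyi, Poulin and Terhal \cite{BPT} that geometrically local codes of large distance have low rate, and by its extension through graph separators \cite{BK}. Those arguments concern the exact recovery of codewords, whereas we must handle arbitrary Markov priors and lossy reconstruction. The converses need local codes. On grids, codes of essentially optimal size are known \cite{Baspin,LWH}. On a general graph we construct them by random linear network coding \cite{Ho}.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:gen} treats general dependency graphs, Section~\ref{sec:grid} treats grids, and Section~\ref{sec:con} concludes. The codes and mechanisms used in the converses are built in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $G$ be a graph whose vertex set $V$ indexes the $n$ records, and let $\mathcal X=\{1,\dots,m\}^V$ with $m\ge2$. For $C\subseteq V$, let $\partial C$ be the set of edges leaving $C$, and let $\nb(C)$ be the set of vertices outside $C$ that are adjacent to $C$. Logarithms are natural unless a base is shown.

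\begin{Def}
A distribution $P$ of $X\in\mathcal X$ is a \emph{Markov source} on $G$ if, for every $C\subseteq V$, the records $X_C$ are independent of the records outside $C\cup\nb(C)$ given $X_{\nb(C)}$.
\end{Def}

We assume no stationarity, positivity or mixing. Every distribution proportional to a product of nonnegative vertex and edge factors is a Markov source. An example is the uniform distribution on a \emph{local code}, by which we mean a subset of $\mathcal X$ defined by constraints on single vertices and single edges.

\begin{Def}
For real $k\ge1$, let $\cut_G(k)$ be the least number of edges whose removal leaves components of at most $k$ vertices. A family $\mathcal G$ of graphs is \emph{hyperfinite} \cite{Elek} if $\sup_{G\in\mathcal G}\cut_G(k)/|V(G)|\to0$ as $k\to\infty$.
\end{Def}

Grids of fixed dimension and planar graphs of bounded degree \cite{LT} are hyperfinite. Expanders are not.

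\subsection{Distortion and Notions of Privacy}

A mechanism is a kernel $Q(y|x)$ from $\mathcal X$ to $\mathcal X$. Its distortion is $\E\,d(X,Y)$, where $d$ is the Hamming distance.

\begin{Def}
A mechanism $Q$ is \emph{$(\epsilon,\delta)$-private} if $Q(E|x)\le e^\epsilon Q(E|x')+\delta$ for all $E\subseteq\mathcal X$ and all $x,x'\in\mathcal X$ with $d(x,x')=1$. The least distortion of such a mechanism is denoted by $D^*(P,\epsilon,\delta)$. For $\alpha>1$, $Q$ is \emph{$(\alpha,\rho)$-R\'enyi private} if $D_\alpha(Q(\cdot|x)\Vert Q(\cdot|x'))\le\rho$ for the same pairs. The least distortion is then denoted by $D^*_\alpha(P,\rho)$.
\end{Def}

This is the standard definition; in \cite{ZB} the inequality is imposed on single outputs only. Privacy is required on all of $\mathcal X$, including databases of probability zero.

For $\epsilon\ge0$ and $0<\delta\le1$, put
\begin{equation}\label{eq:K}
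K=K(\epsilon,\delta)=\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{\delta}\Big)\ge1,
\qquad
\delta_r=\delta\,\frac{e^{\epsilon r}-1}{e^\epsilon-1},
\end{equation}
with $K=1/\delta$ and $\delta_r=r\delta$ when $\epsilon=0$. Group privacy at distance $r$ has parameters $(\epsilon r,\delta_r)$. The function $r\mapsto\delta_r$ is convex with $\delta_0=0$ and $\delta_K=1$. Hence every $(\epsilon,\delta)$-private $Q$ satisfies
\begin{equation}\label{eq:group}
\sum_y\big(Q(y|x)-e^{\epsilon r}Q(y|x')\big)_+\le\min\{1,\delta_r\}\le r/K,\qquad r=d(x,x').
\end{equation}

For a Markov source, a mechanism can be restricted to a set $C$ of records. Fix a value of $X_{\nb(C)}$. On input $x_C$, draw the records outside $C\cup\nb(C)$ from their conditional law given that value, run $Q$, and keep the output on $C$. Call this kernel $Q_C$. It is $(\epsilon,\delta)$-private if $Q$ is. Let $p_v(x)=Q(\{y:y_v\ne x_v\}|x)$. By the Markov property, when $Q_C$ is run on $X_C$ with the true value of $X_{\nb(C)}$, it errs at $v\in C$ with probability
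\begin{equation}\label{eq:mart}
M_C(v)=\E\big[p_v(X)\,\big|\,X_{C\cup\nb(C)}\big].
\end{equation}

\subsection{The Mechanism of Least Mutual Information}

We use the standard inequality
\begin{equation}\label{eq:var}
I(X;Y|S)\le\E\,\KL\big(P_{Y|X,S}\Vert q_S\big),
\end{equation}
which holds for every kernel $q_S$, with equality for $q_S=P_{Y|S}$. For $s>0$, let $\Phi(s)$ be the minimum of $I(X;Z)+s\,\E\,d(X,Z)$ over all mechanisms with output $Z$.

\begin{lem}\label{lem:shannon}
For any source $P$, the minimum $\Phi(s)$ is attained by a $(2s,0)$-private mechanism. Let $Z$ be its output and $D_s$ its distortion.

(1) $D_s$ is nonincreasing in $s$, $\Phi(s)=\int_0^sD_t\,dt$, and $\Phi(\infty)=H(X)$.

(2) Every random database $Y$ defined jointly with $(X,Z)$ satisfies $s\big(D_s-\E\,d(X,Y)\big)\le I(X;Y|Z)$.

(3) $\int_0^\infty D^*(P,u,0)\,du\ge H(X)/4$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:shannon}]
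By \eqref{eq:var} and the Gibbs variational principle,
$$\Phi(s)=\min_q\ -\E\log\sum_zq(z)e^{-sd(X,z)}.$$
For an optimal $q$, the kernel proportional to $q(z)e^{-sd(x,z)}$ attains $\Phi(s)$. It is an exponential mechanism, so it is $(2s,0)$-private \cite{MT,Mir}.

(1) The function $\Phi$ is a minimum of affine functions, and $D_s$ is a supergradient of it. Also $\Phi(s)\le\min\{sn,H(X)\}$. Thus $\Phi(0+)=0$ and $D_s\to0$ as $s\to\infty$. Fano's inequality then gives $\Phi(\infty)=H(X)$.

(2) Optimality gives $I(X;Z)+sD_s\le I(X;Y)+s\,\E\,d(X,Y)$, and $I(X;Y)\le I(X;Z)+I(X;Y|Z)$.

(3) Let $Y$ come from a $(u,0)$-private $Q$, independently of $Z$ given $X$. Taking $q_Z=Q(\cdot|Z)$ in \eqref{eq:var} gives $I(X;Y|Z)\le uD_s$. By (2) with $s=2u$, we get $D^*(P,u,0)\ge D_{2u}/2$. Now integrate.
\end{proof}

\section{General Dependency Graphs}\label{sec:gen}

We measure the value of $\delta$ by the area
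\begin{equation}
\Gamma(P,\epsilon,\delta)=\int_{u_0}^\infty\Big(D^*(P,u,0)-2D^*(P,\epsilon,\delta)\Big)_+du,
\qquad u_0=18\Big(\epsilon+\frac1K\Big).
\end{equation}
The integrand is nonincreasing, so $D^*(P,u,0)\le2D^*(P,\epsilon,\delta)+\Gamma/(u-u_0)$ for every $u>u_0$.

\begin{thm}[Area law]\label{thm:area}
Let $G$ be a graph, $\epsilon\ge0$ and $0<\delta\le1$.

(1) If $K\ge9$, then every Markov source $P$ on $G$ satisfies
$$\Gamma(P,\epsilon,\delta)\le2\,\cut_G(K/9)\log m.$$

(2) Suppose that $G$ has maximum degree at most $b$, that $\cut_G(8K)\ge1$, and that $m\ge\big(5+10n/\cut_G(8K)\big)^{8b}$. Then some Markov source $P$ on $G$ has $D^*(P,\epsilon,\delta)=0$ and
$$\Gamma(P,\epsilon,\delta)\ge\frac{\cut_G(8K)\log m}{256\,b}-u_0n.$$
\end{thm}

The term $u_0n$ does not depend on $m$. For $K\ge9$ and large alphabets, the largest value of $\Gamma/\log m$ therefore lies between $\cut_G(8K)/(512b)$ and $2\,\cut_G(K/9)$.

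The proof uses three lemmas. The first converts group privacy at short distances into a bound on $D_s$.

\begin{lem}\label{lem:compare}
Let $Z$ and $D_s$ be as in Lemma~\ref{lem:shannon}, and let $A$ be a finite random variable defined jointly with $(X,Z)$. Suppose that each value of $(Z,A)$ determines a family of disjoint cells $C\subseteq V$, the records of $X$ outside the cells, and a kernel $N_C$ on $\{1,\dots,m\}^C$ for each cell. Suppose also that any $x,x'$ in the support of $X$ given that value satisfy, for each cell,
$$\sum_y\big(N_C(y|x_C)-e^{\epsilon r}N_C(y|x'_C)\big)_+\le\min\{\tau,r/K\},\qquad r=d(x_C,x'_C),$$
where $\epsilon,\tau\ge0$ and $K>0$ are any constants. Let $D_N$ be the distortion of applying $N_C$ on each cell and copying $X$ elsewhere. Then
$$s\big((1-2\tau)D_s-(1+\tau)D_N\big)\le I(X;A|Z)+2\Big(\epsilon+\frac1K\Big)D_s.$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
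Let $X'$ be a conditionally independent copy of $X$ given $(Z,A)$. The triangle inequality through $Z$ gives $\E\,d(X,X')\le2D_s$. For a cell $C$, write $\mu=N_C(\cdot|X_C)$, $\mu'=N_C(\cdot|X'_C)$, $r=d(X_C,X'_C)$ and $t=\sum_y(\mu(y)-e^{\epsilon r}\mu'(y))_+$. Then
$$\tilde\mu=\min\{\mu,e^{\epsilon r}\mu'\}+t\mu'$$
is a probability distribution. Since $t\le\min\{\tau,r/K\}$, it satisfies
\begin{equation}\label{eq:two}
\tilde\mu\le\mu+\tau\mu',\qquad \tilde\mu\le e^{(\epsilon+1/K)r}\mu'.
\end{equation}
Draw $Y_C\sim\tilde\mu$ independently over the cells, and set $Y=X$ elsewhere.

We use the first inequality of \eqref{eq:two} together with $d(X_C,y)\le r+d(X'_C,y)$. Since $(X',Z,A)$ has the law of $(X,Z,A)$, this gives
$$\E\,d(X,Y)\le D_N+\tau(2D_s+D_N).$$
Next, $I(X;X'|Z,A)=0$, and the distributions $\mu'$ are determined by $(Z,A,X')$. The chain rule, \eqref{eq:var} and the second inequality of \eqref{eq:two} give
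$$I(X;Y|Z)\le I(X;A|Z)+I(X;Y|Z,A,X')\le I(X;A|Z)+2(\epsilon+1/K)D_s.$$
Substituting both bounds into Lemma~\ref{lem:shannon}(2) proves the claim.
\end{proof}

The other two lemmas are proved in Appendices \ref{app:gen} and \ref{app:mech}.

\begin{lem}\label{lem:code}
Let $G$ have maximum degree at most $b$. Let $k\ge1$, $\cut_G(k)\ge1$ and $m\ge(5+10n/\cut_G(k))^{8b}$. Then there is a local code $\mathcal C$ on $G$ with minimum distance greater than $k$ and
$$\log|\mathcal C|\ge\frac{\cut_G(k)\log m}{64\,b}.$$
\end{lem}

\begin{lem}\label{lem:exact}
If a code has minimum distance greater than $8K$, then some $(\epsilon,\delta)$-private mechanism returns every codeword unchanged with probability one.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:area}]
(1) Take one endpoint of each edge in an optimal cut. This gives a set $B$ with $|B|\le\cut_G(K/9)$ such that the components of $G-B$ have at most $K/9$ vertices. Put $W=X_B$. Let $Q$ be an optimal $(\epsilon,\delta)$-private mechanism, with distortion $D$.

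Fix a value $w$ of $W$, and let $\Phi^w$ and $D^w_s$ refer to the source conditioned on $W=w$. Apply Lemma~\ref{lem:compare} to this source. We take $A$ constant, the components of $G-B$ as cells, and $N_C=Q_C$. By \eqref{eq:group}, the hypothesis holds with $\tau=1/9$. For $s\ge s_0:=u_0/2$ we have $2(\epsilon+1/K)\le2s/9$, so the lemma gives $D_s^w\le2D_N^w$. By \eqref{eq:mart}, $\E D_N^W\le D$. Hence
$$\E\Phi^W(s)-\E\Phi^W(s_0)\le2D(s-s_0),\qquad s\ge s_0.$$

We claim that $\E\Phi^W(s)\le\Phi(s)\le\E\Phi^W(s)+H(W)$. The left inequality holds because $I(X;Z|W)\le I(X;Z)$ when $Z$ is generated from $X$. The right one holds because $I(X;Z)\le H(W)+I(X;Z|W)$ for every $Z$. It follows that
$$\int_{s_0}^s(D_t-2D)\,dt\le H(W)\le|B|\log m\qquad\text{for all }s\ge s_0.$$
As $D_t$ is nonincreasing, the same bound holds for the integral of $(D_t-2D)_+$ over $[s_0,\infty)$. Finally $D^*(P,2t,0)\le D_t$, and we substitute $u=2t$.

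(2) Let $P$ be uniform on the code of Lemma~\ref{lem:code} with $k=8K$. Lemma~\ref{lem:exact} gives $D^*(P,\epsilon,\delta)=0$. Lemma~\ref{lem:shannon}(3) and $D^*\le n$ give $\Gamma\ge\frac14\log|\mathcal C|-u_0n$.
\end{proof}

We next identify the families of graphs on which a small $\delta$ is dispensable. Here no multiplicative loss in distortion is needed.

\begin{thm}[Dichotomy]\label{thm:dich}
Let $\mathcal G$ be a family of graphs of maximum degree at most $b$.

(1) Suppose $\mathcal G$ is hyperfinite. For all $m$ and all $\epsilon,\gamma>0$ there is $\delta>0$ such that every Markov source on every graph of $\mathcal G$ satisfies
$$D^*(P,2\epsilon+\gamma,0)\le D^*(P,\epsilon,\delta)+\gamma n.$$

(2) Suppose $\mathcal G$ is not hyperfinite. Then there is $c>0$ with the following property. For every $u>0$ there is an alphabet size $m$ such that, for every $\delta\in(0,1]$, some Markov source on a graph of $\mathcal G$ satisfies
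$$D^*(P,0,\delta)=0\qquad\text{and}\qquad D^*(P,u,0)\ge cn.$$
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(1) Choose $k$ such that $\cut_G(k)\log m\le\gamma^2n/4$ throughout $\mathcal G$. Then choose $\delta$ such that $\eta:=\delta m^k/(e^\epsilon-1)\le\min\{1,\gamma/2\}$. Define $B$, $W$, $Q$ and $D$ as in the previous proof, now with components of at most $k$ vertices.

Mix each $Q_C$ with weight $\eta$ of the uniform distribution on $\{1,\dots,m\}^C$. The mixture is $(\epsilon,0)$-private, because $\delta\le(e^\epsilon-1)\eta m^{-|C|}$. For fixed $w$, let $N^w$ output $w$ on $B$ and apply these mixtures on the components. Each record enters at most one mixture, so $N^w$ is $(\epsilon,0)$-private. By \eqref{eq:mart}, running $N^W$ on $X$ has distortion at most $D+\eta n$.

It remains to choose $w$ privately, which we do in the spirit of \cite{MT,LiuT}. On input $x$, draw $(w,y)$ with probability
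$$P_W(w)\,N^w(y|x)\,e^{-\gamma d(x,y)/2}\big/S(x),$$
where $S(x)$ is the normalizer, and release $y$. Changing one record changes both the numerator and $S(x)$ by a factor of at most $e^{\epsilon+\gamma/2}$. So the mechanism is $(2\epsilon+\gamma,0)$-private. Nonnegativity of relative entropy, followed by Jensen's inequality, gives for every $w$
$$\frac\gamma2\,\E[d(x,Y)]\le-\log S(x)\le-\log P_W(w)+\frac\gamma2\sum_yN^w(y|x)\,d(x,y).$$
Take $w=x_B$ and average over $x\sim P$. The distortion is at most $D+\eta n+2H(W)/\gamma\le D+\gamma n$.

(2) There is $\beta>0$ such that for every $k$ some $G\in\mathcal G$ has $\cut_G(k)\ge\beta n$. Put $c=\beta/(128b)$. Choose $m\ge(5+10/\beta)^{8b}$ with $c\log m\ge u+\log2$. Given $\delta$, take $k=8/\delta$ and such a graph, and let $P$ be uniform on the code of Lemma~\ref{lem:code}. Lemma~\ref{lem:exact} gives $D^*(P,0,\delta)=0$. A $(u,0)$-private mechanism has $I(X;Y)\le un$ by \eqref{eq:var}. Fano's inequality, applied to each record, then gives
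$$2cn\log m\le H(X)\le un+n\log2+\E\,d(X,Y)\log m.$$
Hence $\E\,d(X,Y)\ge cn$.
\end{proof}

\section{Grids}\label{sec:grid}

In this section $G$ is the nearest-neighbor grid on $V=\{1,\dots,L\}^\nu$, so $n=L^\nu$. The case $\nu=1$ includes all Markov chains.

\subsection{Approximate Differential Privacy}

For a relative distortion $\theta\in(0,1]$, define
\begin{equation}\label{eq:Lambda}
\Lambda=\epsilon+\frac{\log m}{K^{1/\nu}}+\frac{\log(e/\theta)}{K}.
\end{equation}

\begin{thm}\label{thm:grid}
There are an absolute constant $m_0$ and constants $C_\nu,c_\nu>0$ such that the following hold for all $\epsilon\ge0$ and $0<\delta\le1$.

(1) For every Markov source $P$ on the grid,
$$D^*(P,\epsilon,\delta)\le\theta n\quad\Longrightarrow\quad D^*(P,C_\nu\Lambda,0)\le5\theta n.$$

(2) If $\epsilon\le1$, $\theta\le1/e$ and $m\ge m_0$, then for all sufficiently large $L$ some Markov source $P$ on the grid satisfies
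$$D^*(P,\epsilon,\delta)\le\theta n\qquad\text{and}\qquad D^*(P,c_\nu\Lambda,0)\ge c_\nu\sqrt\theta\,n.$$
\end{thm}

By (2), the level $\Lambda$ in (1) has the optimal order for small $\theta$, even if $5$ is replaced by a larger constant. The converse uses the following codes, which are built in Appendix~\ref{app:grid}.

\begin{lem}\label{lem:box}
There are an absolute constant $m_0$ and a constant $c=c(\nu)>0$ such that, for $m\ge m_0$ and every integer $\ell\ge1$, the box $\{1,\dots,\ell\}^{\nu-1}\times\{1,\dots,2\nu\ell\}$ carries a local code $\mathcal C$ with the following properties. If $N=2\nu\ell^\nu$ is its length, then its minimum distance is at least $cN$, $|\mathcal C|\ge4$, and $\log|\mathcal C|\ge c(N/\ell)\log m$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
(1) Let $Q$ be $(\epsilon,\delta)$-private with distortion at most $\theta n$, and let $Z$ and $D_s$ be as in Lemma~\ref{lem:shannon}. We assume $D_s>5\theta n$ and show that $s=O(\Lambda)$. Implied constants depend only on $\nu$. Call $v$ a \emph{discrepancy} if $X_v\ne Z_v$. A fixed cut is too expensive when discrepancies are rare, so we cut only where they accumulate.

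1.1) \emph{The cells.} We use a randomly shifted dissection, as in \cite{Arora}. Let $J\ge0$ be least with $2^J\ge L$, and let $U$ be uniform on $\{1,\dots,2^J\}^\nu$ and independent of $(X,Z)$. For $0\le j\le J$, let
$$B_j=\{v\in V:\ v_i\equiv U_i\ (\mathrm{mod}\ 2^j)\text{ for some }i\},$$
and let $B_{J+1}=\emptyset$. A \emph{box of level $j$} is a component of $G-B_j$. The boxes form a tree with root $V$. A box of level $j$ has at most $2^{j\nu}$ vertices and at most $2^\nu$ children. Its \emph{cross} is its intersection with $B_{j-1}$, and has at most $\nu2^{j(\nu-1)}$ vertices. Since $2^j<4L$, there are at most $(L2^{-j}+2)^\nu\le9^\nu n2^{-j\nu}$ boxes of level $j$.

Put $k=K/60$. A box is \emph{heavy} if it contains more than $k$ discrepancies. Every ancestor of a heavy box is heavy. Let $A$ consist of $U$, the set $\mathcal T$ of heavy boxes, and the values of $X$ on their crosses. The cells are the maximal boxes that are not heavy. The cells and the crosses of the heavy boxes partition $V$. No edge joins two cells, since an edge leaving a box ends on the cross of one of its ancestors. Thus $A$ determines $X_{\nb(C)}$ for every cell $C$.

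1.2) \emph{The kernels.} Let $N_C$ run $Q_C$ three times independently and take the majority at each vertex, using the first run if all three differ. Two databases compatible with the same $(Z,A)$ differ in $r\le2k$ records of a cell. By \eqref{eq:group}, applied to each run, the hypothesis of Lemma~\ref{lem:compare} holds with $3\epsilon$ and $K/3$ in place of $\epsilon$ and $K$, and with $\tau=6k/K=1/10$.

Given $(X,Z,U)$, the kernel $N_C$ errs at $v$ with probability at most $f(M_C(v))$, where $f(t)=3t^2-2t^3$ is increasing on $[0,1]$. For fixed $U$, the boxes $C$ containing $v$ are nested, and so are the sets $C\cup\nb(C)$. By \eqref{eq:mart}, the variables $M_C(v)$ form a martingale with mean $\E p_v(X)$. Let $M^*$ be its maximum. Doob's maximal inequality gives
$$\E f(M^*)=\int_0^1f'(t)\Pr[M^*>t]\,dt\le\E p_v(X)\int_0^1\frac{f'(t)}t\,dt=3\,\E p_v(X).$$
This bound holds whichever box becomes the cell of $v$. Summing over $v$ gives $D_N\le3\theta n$.

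1.3) \emph{The entropy of the tree.} Let $T_j$ be the number of heavy boxes of level $j$. It vanishes unless $2^{j\nu}>k$, and $\E T_j\le\min\{D_s/k,\,9^\nu n2^{-j\nu}\}$. Therefore
$$\sum_j\E T_j\le\frac1k\sum_{i\ge0}\min\{D_s,9^\nu2^{-i\nu}n\}=O\Big(\frac{D_s}k\log\frac{en}{D_s}\Big).$$
The root is heavy with probability $q\le\min\{1,D_s/k\}$, and $q=0$ if $k\ge n$. So this event has entropy at most $q\log(e/q)\le(D_s/k)\log(en/D_s)$. The rest of $\mathcal T$ has a prefix-free description with $2^\nu$ bits per heavy box. Hence
$$H(\mathcal T|Z,U)=O\Big(\frac{D_s}k\log\frac{en}{D_s}\Big).$$

1.4) \emph{The entropy of the crosses.} Fix $j\ge1$ with $2^{j\nu}>k$. The heavy crosses of level $j$ have expected total size at most $(D_s/k)\nu2^{j(\nu-1)}$. They lie in $B_{j-1}$, and $U$ is independent of $(X,Z)$, so they contain at most $\nu2^{1-j}D_s$ discrepancies in expectation.

Given $(Z,U,\mathcal T)$, we bound the entropy of $X$ on these crosses by its cross-entropy against a product distribution. At $v$, this distribution gives mass $1-\eta_j$ to $Z_v$ and spreads the rest evenly, where $\eta_j=k2^{-j\nu-1}\le1/2$. A discrepancy costs at most $\log(m/\eta_j)$, and any other vertex costs at most $2\eta_j$. The total over all levels is at most
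$$\sum_{j:\,2^{j\nu}>k}\nu2^{-j}D_s\Big(2\log\frac{2m2^{j\nu}}k+1\Big)=O\big(D_s\,k^{-1/\nu}\log m\big).$$

1.5) \emph{Conclusion.} Since $I(X;U|Z)=0$, the sum of the two entropy bounds dominates $I(X;A|Z)$. As $D_s>\theta n$, we obtain $I(X;A|Z)=O(\Lambda D_s)$. Lemma~\ref{lem:compare} now gives
$$s\,(0.8D_s-3.3\,\theta n)\le O(\Lambda D_s).$$
The left side exceeds $0.14\,sD_s$, so $s=O(\Lambda)$. Consequently, if $C_\nu$ is large enough, then $s=C_\nu\Lambda/2$ satisfies $D^*(P,2s,0)\le D_s\le5\theta n$.

(2) It suffices to give one source for each term of \eqref{eq:Lambda} and to use the source of the largest term. Each source places independent uniform codewords on disjoint congruent boxes and is constant elsewhere. For large $L$ the boxes cover at least half of the grid. Private mechanisms for the boxes can be run in parallel. Conversely, fixing the other boxes turns a private mechanism for the grid into one for a single box. So we may study a single box.

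2.1) Consider the code of two constant words on a segment of length $t$. Under a $(u,0)$-private mechanism, the two output distributions are within a factor $e^{ut}$ of each other. Each record is therefore wrong with probability at least $1/(1+e^{ut})$. This is at least $\sqrt\theta/2$ when $u=\log(1/\theta)/(2t)$.

For the first term, with $\epsilon>0$, take $t=\lceil2\log(1/\theta)/\epsilon\rceil$. Then $u\ge\epsilon/6$. Choosing a codeword $y$ with weight $e^{-\epsilon d(x,y)/2}$ is $(\epsilon,0)$-private and errs with probability at most $\theta$.

For the third term, take $t=\lfloor8K\rfloor+1$. Then $u\ge\log(e/\theta)/(36K)$, and Lemma~\ref{lem:exact} gives distortion zero.

2.2) For the second term, take the code of Lemma~\ref{lem:box} with the least $\ell$ such that $cN>8K$. Then $\ell=O(K^{1/\nu})$, and Lemma~\ref{lem:exact} gives distortion zero. For pure privacy we use a packing argument \cite{HT}. The open balls of radius $cN/2$ around the codewords are disjoint. Comparing with a fixed input shows that a $(u,0)$-private mechanism lands in the correct ball with probability at most $e^{uN}/|\mathcal C|$. This is at most $1/2$ when $u=c\log m/(2\ell)$. At that level the distortion on the box is at least $cN/4$.
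\end{proof}

\subsection{R\'enyi Differential Privacy}

\begin{cor}\label{cor:renyi}
Let $\alpha>1$ and $0<\rho\le1$.

(1) For every Markov source $P$ on the grid,
$$D^*_\alpha(P,\rho)\le\theta n\quad\Longrightarrow\quad D^*\big(P,\,C_\nu\,\rho^{1/(2\nu)}\log(em/\theta),\,0\big)\le5\theta n.$$

(2) If $\theta\le1/e$ and $m\ge m_0$, then for all sufficiently large $L$ some Markov source satisfies $D^*_\alpha(P,\rho)\le\theta n$ and $D^*(P,c'\rho^{1/(2\nu)},0)\ge c''n$. Here $c'>0$ depends only on $\alpha,\theta,m,\nu$, and $c''>0$ depends only on $\nu$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:renyi}]
(1) By Pinsker's inequality, an $(\alpha,\rho)$-R\'enyi private mechanism is $(0,\sqrt\rho)$-private. Apply Theorem~\ref{thm:grid}(1) with $K=\rho^{-1/2}$.

(2) Use the code of Lemma~\ref{lem:box}, for which $\log|\mathcal C|\le N\log m$. It meets the distance requirement of Lemma~\ref{lem:renyi} in Appendix~\ref{app:mech} for some $\ell$ of order $\rho^{-1/(2\nu)}$. Step 2.2 above gives the lower bound.
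\end{proof}

\subsection{Illustration of the Results}

Since $K\ge\epsilon^{-1}\log(\epsilon/\delta)$, we have $\Lambda\le3\epsilon$ as soon as
\begin{equation}\label{eq:thr}
\log\frac\epsilon\delta\ \ge\ \log\frac e\theta+\frac{(\log m)^\nu}{\epsilon^{\nu-1}}.
\end{equation}
Under \eqref{eq:thr}, approximate privacy improves on pure privacy by constant factors only. The condition does not involve $n$. For a Markov chain it reads $\delta\le\epsilon\theta/(em)$, while in the plane it requires $\delta$ to be exponentially small in $1/\epsilon$. This difference is real. For $\epsilon\le1$ we have $K\le\epsilon^{-1}\log(1+2\epsilon/\delta)$. Hence $\Lambda/\epsilon\to\infty$ whenever $\log(1+2\epsilon/\delta)$ is of smaller order than the right side of \eqref{eq:thr}.

The table lists the order of the pure privacy level needed, for the worst source, to match a relaxed guarantee within a factor $5$ in distortion. Here $\epsilon,\rho\le1$, while $\alpha$, $m\ge m_0$ and a sufficiently small $\theta$ are fixed.
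\begin{center}
\begin{tabular}{l|cc}
Source & $(\epsilon,\delta)$-privacy & $(\alpha,\rho)$-R\'enyi privacy\\ \hline
Markov chain & $\epsilon+K^{-1}$ & $\rho^{1/2}$\\
Planar grid & $\epsilon+K^{-1/2}$ & $\rho^{1/4}$\\
Grid of dimension $\nu$ & $\epsilon+K^{-1/\nu}$ & $\rho^{1/(2\nu)}$
\end{tabular}
\end{center}
Pure privacy of level $u$ implies $(\alpha,\alpha u^2/2)$-R\'enyi privacy \cite{BS}. In this regime, the pure and R\'enyi trade-offs therefore determine each other up to constants for every Markov chain. For every $\nu\ge2$, R\'enyi privacy can be polynomially better than this implication provides.

\section{Conclusion}\label{sec:con}

For Markov sources with a known prior, the largest possible gain from $\delta$ is governed by the cost of cutting the dependency graph at the scale $K(\epsilon,\delta)$, and local codes attain it up to constants on large alphabets. Hyperfiniteness separates the bounded-degree families on which a small $\delta$ can be removed from those on which it cannot. On grids we obtained the cost of removal up to constant factors.

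Several questions remain open. We do not know whether the factor $2$ in Theorem~\ref{thm:dich}(1) is necessary, or whether the converses hold for binary records. Our bounds are tight for the worst source on a given graph. They do not determine the approximate trade-off of an individual source in the range where $\delta$ can help.

\appendices

\section{Local Codes on General Graphs}\label{app:gen}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Write $\Delta=\cut_G(k)$, $h=\min\{1,\Delta/(2n)\}$ and $r=\lfloor(\log_2m)/(2b)\rfloor$. The hypothesis gives $m\ge(5/h)^{8b}$. Hence $r\ge8+4\log_2(1/h)$, and so $(2/3)^r\le h^2/4$.

1) \emph{Pruning.} While the current graph has a set $S$ with $|S|\le k$ and $|\partial S|<h|S|$, delete $S$. These deletions cut at most $hn\le\Delta/2$ edges. The remaining induced subgraph $F$ therefore has $\cut_F(k)\ge\Delta/2$. From now on boundaries are taken in $F$, where $|\partial S|\ge h|S|$ whenever $|S|\le k$. The records outside $F$ will be constant.

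Keep each edge of $F$ independently with probability $p=2^{-h}$, and note that $1-p\ge h/2$. A connected set $S$ with $|S|\le k$ becomes a component with probability at least $p^{|S|}(1-p)^{|\partial S|}\ge(h/4)^{|\partial S|}$. There are at most $n$ components, so
\begin{equation}\label{eq:count}
\sum_{S\text{ connected},\ 1\le|S|\le k}(h/4)^{|\partial S|}\le n.
\end{equation}

2) \emph{Rates.} We claim that there are weights $\omega_v\ge0$ with total at least $\Delta/2$ and with $\omega(S)\le|\partial S|$ for all $|S|\le k$. By linear programming duality, the largest total equals the minimum of $\sum_S\lambda_S|\partial S|$ over $\lambda\ge0$ such that $\sum_{S\ni v}\lambda_S\ge1$ for all $v$. We round $\lambda$ as in \cite{KT}. Give each $S$ an independent exponential clock of rate $\lambda_S$, and assign each vertex to the first set containing it that rings. An edge $e$ is cut only if the first set meeting $e$ contains just one endpoint. This has probability at most $\sum_{S:\,e\in\partial S}\lambda_S$. Thus $\cut_F(k)\le\sum_S\lambda_S|\partial S|$, which proves the claim. Taking $S=\{v\}$ also shows that $\omega_v\le b$.

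3) \emph{A random code.} Choose $a_v\sim\mathrm{Bin}(rb,\omega_v/(4b))$ independently. The record $x_v$ consists of $a_v$ message bits and one $r$-bit register for each neighbor of $v$. It has at most $2rb$ bits, so it fits in the alphabet. For each ordered pair $(v,v')$ of adjacent vertices, choose an independent uniform binary matrix $\Pi_{vv'}$ with $r$ rows. We require the register for $v$ in $x_{v'}$ to equal $\Pi_{vv'}x_v$ over $\mathbb F_2$. This defines a linear local code. It has one equation per register bit, so its dimension is at least $\sum_va_v$, whose expectation is at least $r\Delta/8$.

Fix a set $S$ with $1\le|S|\le k$ that spans $e(S)$ edges. In a codeword with support exactly $S$, the registers for vertices outside $S$ vanish. This leaves at most $2^{a(S)+2re(S)}$ candidates. For $v\in S$ the vectors $\Pi_{vv'}x_v$ are independent and uniform, so each candidate is a codeword with probability $2^{-r(2e(S)+|\partial S|)}$. Moreover $\E2^{a(S)}\le e^{r\omega(S)/4}\le e^{r|\partial S|/4}$, and $e^{1/4}/2<2/3$. Since $|\partial S|\ge1$, the expected number of codewords with support $S$ is at most
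$$(2/3)^{r|\partial S|}\le h\,(h/4)^{|\partial S|}.$$

4) \emph{Expurgation.} Call a nonzero codeword \emph{bad} if its support is connected and has at most $k$ vertices. By \eqref{eq:count}, the expected number of bad words is at most $hn\le\Delta/2$. For each bad word, add the constraint that one of its nonzero bits be zero. For some outcome of the random choices, the resulting local code has dimension at least $r\Delta/8-\Delta/2\ge r\Delta/16$.

The restriction of a codeword to a component of its support is again a codeword. As no bad word remains, the minimum distance exceeds $k$. Finally, $r\log2\ge(\log m)/(4b)$.
\end{proof}

\section{Local Codes on Grids}\label{app:grid}

For codes of this kind see \cite{Baspin,LWH}. For completeness we derive the version we need from two classical facts.

(a) \cite{Gallager} There are absolute constants $w$ and $c_0>0$ such that for every length $N_0$ some binary linear code has dimension and distance at least $c_0N_0$, and has a parity-check matrix with at most $N_0$ rows and at most $w$ ones in each row and column. (For short lengths use no checks. For intermediate lengths pad with zero coordinates.)

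(b) \cite{ACG} Every permutation of the grid $\{1,\dots,\ell\}^{\nu-1}$ is a product of at most $2\nu\ell$ permutations, each of which swaps the endpoints of a set of disjoint edges.

\begin{proof}[Proof of Lemma \ref{lem:box}]
Take the code in (a) with $N_0=\ell^{\nu-1}$. Identify its coordinates with the points of $\{1,\dots,\ell\}^{\nu-1}$, and place its checks at distinct points of the same grid. By K\"onig's edge-coloring theorem, the incidences between coordinates and checks split into $w$ matchings. Extend these to permutations $\pi_1,\dots,\pi_w$. By (b), write $\pi_i$ as successive swaps $\sigma_{i,1},\dots,\sigma_{i,2\nu\ell}$.

Let $m_0=2^{4w}$ and $r=\lfloor(\log_2m)/(2w)\rfloor\ge2$. The record at point $p$ of layer $t$ holds vectors $\mathrm{in}_i(p,t),\mathrm{out}_i(p,t)\in\mathbb F_2^r$ for $1\le i\le w$. We impose
$$\mathrm{in}_1(p,1)=\dots=\mathrm{in}_w(p,1),\qquad
\mathrm{out}_i(p,t)=\mathrm{in}_i(\sigma_{i,t}(p),t),\qquad
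\mathrm{in}_i(p,t+1)=\mathrm{out}_i(p,t).$$
In the last layer, all the symbols of a check have arrived at its point, and we require their sum to vanish. Every constraint involves one vertex or one edge. The solutions correspond to $r$-tuples of words of the code in (a). Two distinct solutions differ in at least $c_0N_0$ records of every layer. The stated bounds follow.
\end{proof}

\section{Special Mechanisms}\label{app:mech}

The first mechanism is a form of propose-test-release \cite{DL}.

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Let $q=\lceil K\rceil\le2K$. Then $\delta_q\ge1$, and the balls of radius $2q$ around the codewords are disjoint. Define
$$g(i)=\begin{cases}1-\min\{\delta_i,1/2\},&0\le i\le q,\\ \min\{\delta_{2q-i},1/2\},&q\le i\le2q,\\ 0,&i\ge2q.\end{cases}$$
On an input at distance $i$ from the code, output the nearest codeword with probability $g(i)$ and a failure symbol otherwise. Note that $g(0)=1$.

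If one of two neighboring inputs has $g>0$, both have the same nearest codeword. Since $\delta_{i+1}=e^\epsilon\delta_i+\delta$, their output distributions are $(p,1-p)$ and $(p',1-p')$ on the same two points, with $p\le p'\le\min\{1/2,e^\epsilon p+\delta\}$. Then
$$p'-p\le(e^\epsilon-1)p+\delta\le(e^\epsilon-1)(1-p')+\delta,$$
so also $1-p\le e^\epsilon(1-p')+\delta$. Hence the mechanism is $(\epsilon,\delta)$-private. Replacing the failure symbol by a fixed database is post-processing.
\end{proof}

The second mechanism has a doubly exponential tail, a device also used in \cite{BDRS}.

\begin{lem}\label{lem:renyi}
Let $\alpha>1$ and $0<\theta\le1/e$. There is $C=C(\alpha,\theta)$ such that the following holds for $0<\rho\le1$. If a code has $M\ge4$ words and minimum distance at least $C(\rho^{-1/2}+\log\log M)$, then some $(\alpha,\rho)$-R\'enyi private mechanism returns each codeword unchanged with probability at least $1-\theta$.
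\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:renyi}]
For $T\ge1$, set $z_0=\theta$ and
$$z_{i+1}=\min\Big\{z_i+\frac{z_i}{2\alpha},\ z_i+\frac{z_i^2}T,\ \log M\Big\}.$$
Let $t$ be the first index with $z_t=\log M$. A step of the first kind raises $\log z_i$ by at least $1/(3\alpha)$. A step of the second kind lowers $1/z_i$ by at least $1/(2T)$. Thus $t\le2T/\theta+3\alpha\log(\theta^{-1}\log M)+1$.

Suppose the minimum distance exceeds $2t$. On an input at distance $i\le t$ from a codeword, output that codeword with probability $e^{-z_i}$, and otherwise output one of the other codewords uniformly at random. On all other inputs, output a uniform codeword. The two rules agree at $i=t$, and $e^{-z_0}\ge1-\theta$.

Let $\mu,\mu'$ be the output distributions at distances $i$ and $i+1$ from a codeword, in either order, and let $\lambda=\log(\mu/\mu')$. Then
$$e^{(\alpha-1)D_\alpha(\mu\Vert\mu')}-1=\E_{\mu'}\big[e^{\alpha\lambda}-1-\alpha(e^\lambda-1)\big]\le\frac{\alpha^2}2\,\E_{\mu'}\big[\lambda^2e^{\alpha|\lambda|}\big].$$
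At the nearest codeword, $\mu'\le e^{-z_i}$ and $|\lambda|\le\min\{z_i/(2\alpha),z_i^2/T\}$. It contributes at most $z_i^4e^{-z_i/2}/T^2=O(T^{-2})$ to the last expectation. At every other codeword, $|\lambda|\le(z_{i+1}-z_i)/(e^{z_i}-1)\le1/T$. Hence $D_\alpha(\mu\Vert\mu')=O_\alpha(T^{-2})$. Taking $T$ to be a large multiple of $\rho^{-1/2}$ completes the proof.
\end{proof}

\end{document}
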